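# Limits of the Auxiliary Problem Principle for Variational Inequalities in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a variational inequality whose operator is strongly monotone with modulus $a$ and Lipschitz with modulus $L$, the simplest instance of Cohen's auxiliary problem principle contracts at the rate $\rho=(1-a^2/L^2)^{1/2}$. We show that, in large dimension $n$, other auxiliary operators give essentially no better worst-case Euclidean error. They may be nonsymmetric, nonlinear, and different at each step, but must be independent of the iterates and have an invertible derivative at the solution. If they are prescribed in advance and $L\ge2a$, the rate is at best $\rho\exp(-Cn^{-1}\log^2n)$. If they are chosen with full knowledge of the problem in a rational family of degree at most $n^3$ with $o(n^2/\log^4n)$ parameters, the error factor after any fixed number $N$ of steps is at least $(1-o(1))\rho^N$. This covers sparse operators and decompositions into sufficiently many equal subproblems. In contrast, on unconstrained affine problems, prescribed random nonsymmetric operators halve the mean square error in $O(nL/a)$ steps.

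**Key Words.** Variational inequalities, auxiliary problem principle, decomposition algorithms, lower bounds, random matrices.

## 1. Introduction

Cohen (Ref. 1) solves a strongly monotone variational inequality through a sequence of auxiliary problems, built on a function $K$ left to the user. With $K=\|\cdot\|^2/2$ and the step $a/L^2$, which is the midpoint of his admissible interval, each iteration multiplies the error by at most $\rho=(1-a^2/L^2)^{1/2}$. Halving the error then takes on the order of $\kappa^2$ iterations, where $\kappa=L/a$. The extragradient method, which is not of this form, needs on the order of $\kappa$ (see Refs. 2, 3).

One may hope to close this gap by a better auxiliary problem. Remark 2.4 of Ref. 1 proposes, for the sake of speed, to replace $K'$ by a nonsymmetric operator $\Gamma$ resembling the operator of the problem. Remark 2.3 stresses that the auxiliary problem should remain simple, and preferably decomposable. Renaud and Cohen (Ref. 4) gave convergence conditions for nonsymmetric auxiliary operators. We ask how much speed can be gained in this way.

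The lower bounds of order $\kappa^2$ known to us concern few parameters. A planar rotation settles the case of scalar steps, and Lee, Cho, and Yun (Ref. 3) treat saddle-point problems with one constant positive step for each of the two players. Such examples are fragile. Shugart and Altschuler (Ref. 5) reach the order $\kappa$ on saddle-point problems by letting these two steps vary and change sign, and an additive convex $K$ solves the planar example in two iterations (Remark 2.2 below). Matrix coefficients have been studied for minimization problems by Arjevani, Shalev-Shwartz, and Shamir (Ref. 6, stationary and diagonal coefficients) and by Arjevani and Shamir (Ref. 7, prescribed coefficients). Their bounds are at most linear in $\kappa$.

We prove that $\rho$ itself is the limit in large dimension, for auxiliary operators which do not depend on the iterates and are regular at the solution. Section 3 deals with arbitrary operators prescribed in advance, for $L\ge2a$ and any number of iterations. It also shows that a large dimension is necessary for affine examples. Section 4 deals with operators fitted to the problem within a rational family with $s$ parameters. A single affine problem then defeats all of them, as long as the number of iterations is small compared with $(n^2/(s\log^4n))^{1/5}$. Both bounds come from one estimate: if $J$ is a random skew-symmetric orthogonal matrix, then, up to a modification of $J$ of small rank, no fixed real matrix $Q$ makes $|\det(I+QJ)|^{1/n}$ typically much smaller than 1.

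## 2. General Algorithm and Determinant Estimates

**2.1. General Algorithm.** Let $U=R^n$, with $n$ even and with the Euclidean norm. Given a closed convex set $U^f$, a convex function $\varphi$, and an operator $\Psi$, the problem is to find $u^*\in U^f$ such that

$$\langle\Psi(u^*),u-u^*\rangle+\varphi(u)-\varphi(u^*)\ge0,\qquad\forall u\in U^f.$$

If $\Psi$ is strongly monotone with modulus $a$ and Lipschitz with modulus $L$, expanding a square shows that $I-(a/L^2)\Psi$ is Lipschitz with modulus

$$\rho=(1-a^2/L^2)^{1/2}.$$

Proximal mappings being nonexpansive, this gives the classical rate quoted above.

For lower bounds, it suffices to consider $U^f=U$, $\varphi=0$, and $\Psi(u)=A(u-u^*)$, where $A$ belongs to

$$\mathcal A(a,L)=\{A:\ \|A\|\le L,\ \langle Au,u\rangle\ge a\|u\|^2,\ \forall u\}.$$

The auxiliary problem at step $k$ then reads

$$\Gamma^k(u^{k+1})=\Gamma^k(u^k)-\epsilon^k\Psi(u^k).\tag{1}$$

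We assume the following:

(A1) the operators $\Gamma^k$ and the real numbers $\epsilon^k$, of any sign, depend neither on $u^0$ nor on the later iterates;

(A2) $\Gamma^k$ is a homeomorphism of $U$, differentiable at $u^*$, with an invertible derivative $D_k$.

The performance after $N\ge1$ steps is measured by

$$e_N=\sup_{u^0\ne u^*}\|u^N-u^*\|/\|u^0-u^*\|.$$

**Lemma 2.1.** Under (A1), (A2), and with $P_k=\epsilon^kD_k^{-1}$, we have $e_N\ge\|M_N\|$, where

$$M_N=(I-P_{N-1}A)\cdots(I-P_0A).$$

**Proof.** By (A2), the inverse of $\Gamma^k$ has the derivative $D_k^{-1}$ at $\Gamma^k(u^*)$. The mapping $u^k\mapsto u^{k+1}$ therefore fixes $u^*$ and has the derivative $I-P_kA$ there. Apply the chain rule. □

**Remark 2.1.** Continuous strongly monotone operators $\Gamma^k$ satisfy (A2) for almost every $u^*$, because monotone operators on $R^n$ are differentiable almost everywhere (Mignot, Ref. 8). Thus every auxiliary function admitted in Ref. 1 is covered.

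**Remark 2.2.** Throughout, $j=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ is the operator of Chaplais' example in Ref. 1. Take $A=aI+\rho Lj$ with $0<a<L$, and

$$K(u)=u_1^2/(2p_1)+u_2^2/(2p_2),\qquad p_{1,2}=a^{-1}\pm(a^{-2}-L^{-2})^{1/2}>0.$$

With $\Gamma^k=K'$ and $\epsilon^k=1$, the matrix $P_kA$ has trace 2 and determinant 1. Hence $(I-P_kA)^2=0$, and $u^2=u^*$.

**2.2. Basic Results.** The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We use two known results.

*Concentration* (Ref. 9, Theorem 5.17). If $O$ is uniformly distributed in $SO(m)$, $m\ge4$, and if $f$ is a real function, Lipschitz with modulus $\Lambda$ for $\|\cdot\|_F$, then

$$\mathbf P(|f(O)-\mathbf Ef(O)|>t)\le2\exp(-cmt^2/\Lambda^2).\tag{2}$$

*Sign patterns* (Warren, Ref. 10, in the form given in Ref. 11). If $\ell\ge s$, then $\ell$ real polynomials of degree at most $\Delta$ on $R^s$ take at most $(8e\Delta\ell/s)^s$ distinct sign vectors in $\{-1,0,1\}^\ell$.

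**2.3. Elimination of One Plane.** We shall estimate $\det(X+YJ)$ by revealing the invariant planes of $J$ one at a time, while following the quantity

$$V_\delta(X,Y)=\det(XX^T+\delta YY^T),\qquad\delta>0,$$

which is nondecreasing in $\delta$. The scheme is similar in spirit to the capacity method of Gurvits (Ref. 12).

Let $m\ge8$ be even. Let $(X,Y)$ be a *regular* pair of $m\times m$ matrices, meaning that $[X,Y]$ has rank $m$. Let $O=[F,F_1]$ be orthogonal, $F$ having two columns. Put $\Xi=XF+YFj$. Choose measurably an orthogonal matrix $[R_0,R_1]$, where $R_0$ has two columns and a range containing that of $\Xi$. Define

$$w=\det(\Xi^T\Xi),\qquad X'=R_1^TXF_1,\qquad Y'=R_1^TYF_1.$$

For every square matrix $W$ of order $m-2$, we have

$$\det[X+YO\operatorname{diag}(j,W)O^T]^2=w\det(X'+Y'W)^2,\tag{3}$$

since multiplication by $[R_0,R_1]^T$ on the left and by $O$ on the right makes the first matrix block triangular.

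Fix $\alpha\in(0,1/2]$, and set

$$\delta=\frac\alpha{1-\alpha},\qquad\nu=\sqrt{\alpha(1-\alpha)},\qquad\theta=\frac{wV_\delta(X',Y')}{V_\delta(X,Y)}.$$

Let $\Pi$ be the orthogonal projection of $R^{2m}$ onto the row space of $[X,\sqrt\delta Y]$. Introduce the $4\times4$ matrices

$$G=\operatorname{diag}(F,F)^T\,\Pi\operatorname{diag}(F,F),\qquad\Theta=\begin{pmatrix}(1-\alpha)I&\nu j\\-\nu j&\alpha I\end{pmatrix}.$$

**Lemma 2.2.** We have $\theta=\alpha^{-2}\det(G-\Theta)$.

**Proof.** Let $H=XX^T+\delta YY^T$ and $B=[XF,\sqrt\delta YF]$, so that $G=B^TH^{-1}B$. In the basis $[R_0,R_1]$, one sees that $wV_\delta(X',Y')$ is the coefficient of $t^2$ in $\det(H-BB^T+t\,\Xi\Xi^T)$. Put

$$S_0=\begin{pmatrix}\sqrt\alpha\,I\\\sqrt{1-\alpha}\,j\end{pmatrix},\qquad S_1=\begin{pmatrix}\sqrt{1-\alpha}\,I\\-\sqrt\alpha\,j\end{pmatrix},\qquad G_{il}=S_i^TGS_l.$$

Then $[S_0,S_1]$ is orthogonal, $BS_0=\sqrt\alpha\,\Xi$, and $S_1S_1^T=\Theta$. By Sylvester's identity,

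$$\det(H-BB^T+t\,\Xi\Xi^T)=\det H\,\det[I+(t\alpha^{-1}S_0S_0^T-I)G].$$

Extracting the coefficient of $t^2$ in the basis $[S_0,S_1]$, we get

$$\alpha^2\theta=\det\begin{pmatrix}G_{00}&G_{01}\\-G_{10}&I-G_{11}\end{pmatrix}.\tag{4}$$

It remains to change the signs of the last two rows. □

**Lemma 2.3.** There exist absolute constants $h_1,h_2\ge8$ and an even integer $r_0\ge8$ with the following properties. Let $(X,Y)$ be regular and $O$ be uniform in $SO(m)$. Then $\theta>0$ almost surely. Moreover:

(i) if $m\ge r_0$ and $\alpha=h_1m^{-1}\log m$, then $\mathbf E\log\theta\ge-Cm^{-1}\log m$;

(ii) if $\lambda\ge1$, $m\ge h_2\lambda$, and $\alpha=(\lambda/m)^{1/2}$, then $\mathbf E\theta^{-\lambda}\le\exp(C\lambda\alpha)$.

**Proof.** *Step 1: a rough bound.* Let $\mathcal W$ be a subspace of $R^{2m}$ of dimension $m$, and let $(v,v')$ be a uniform orthonormal pair in $R^m$. Its distance to $\mathcal W$ can be written $\|X_1v+X_2v'\|$, with $X_1X_1^T+X_2X_2^T=I$. One of the two matrices, say $X_2$, has at least $m/2$ singular values not smaller than $2^{-1/2}$. Its restriction to $v^\perp$ has at least $l=m/2-1$ of them.

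Given $v$, a distance at most $t$ therefore confines $l$ orthonormal coordinates of $v'$ in $v^\perp$ to a ball of radius $\sqrt2t$. The density of these coordinates is proportional to $(1-\|x\|^2)^{m/4-1}$. On the centered ball of radius $2^{-1/2}$, it is at least $2^{-l}$ times its maximum. Comparing the volumes of the two balls gives

$$\mathbf P[\operatorname{dist}((v,v'),\mathcal W)\le t]\le(4t)^l.\tag{5}$$

For a unit vector $z\in R^2$, the pair $x_z=(Fz,Fjz)$ is uniform and orthonormal. Put

$$\Lambda_0=\operatorname{diag}(\sqrt\alpha I,\sqrt{1-\alpha}I),\qquad\Lambda_1=\operatorname{diag}(\sqrt{1-\alpha}I,-\sqrt\alpha I).$$

Let $\mu$ be the smallest distance from any $x_z$ to either of the subspaces $\Lambda_0^{-1}\ker\Pi$ and $\Lambda_1^{-1}\operatorname{range}\Pi$. For $t\le1/12$, apply (5), with $3t$ in place of $t$, to a $t$-net of the circle having at most $5/t$ points. This yields $\mathbf P(\mu\le t)\le(10/t)(12t)^l$. Hence

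$$\mathbf P(\mu\le t)\le(Ct)^{m/4},\qquad\forall t>0.\tag{6}$$

Now

$$z^TG_{00}z=\|\Pi\Lambda_0x_z\|^2\ge\alpha\mu^2,\qquad z^T(I-G_{11})z=\|(I-\Pi)\Lambda_1x_z\|^2\ge\alpha\mu^2.$$

The symmetric part of the matrix in (4) is thus at least $\alpha\mu^2I$, so that

$$\det(G-\Theta)\ge\alpha^4\mu^8.\tag{7}$$

In particular, $\theta>0$ almost surely. Integrating (6), and noting that $\mu\le\sqrt2$, we obtain

$$\mathbf E(\log\mu)^2\le C,\qquad\mathbf E\theta^{-2\lambda}\le2(C/\alpha)^{4\lambda}\quad\text{if }m\ge128\lambda.\tag{8}$$

*Step 2: expansion about the mean.* We have $\mathbf E(F^TMF)=m^{-1}(\operatorname{tr}M)I$ for every $M$, and $\Pi$ is symmetric with trace $m$. Hence, for some real numbers $p,q$,

$$\bar G=\mathbf EG=\begin{pmatrix}(1-p)I&qI\\qI&pI\end{pmatrix}.$$

The symmetric matrix $\bar G-\Theta$ has trace zero and norm at most 1. Direct multiplication gives

$$(\bar G-\Theta)^2=dI,\qquad d=\nu^2+(p-\alpha)^2+q^2.$$

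Write $d=\nu^2(1+y^2)$ with $y\ge0$, and note that $\alpha/2\le d\le1$. With $T=(\bar G-\Theta)^{-1}(G-\bar G)$, Lemma 2.2 becomes

$$\theta=(1-\alpha)^2(1+y^2)^2\det(I+T).\tag{9}$$

The entries of $T$ are centered, and they are Lipschitz functions of $O$ with modulus $C\alpha^{-1/2}$. By (2) and the usual moment bounds for subgaussian variables,

$$\mathbf P(\|T\|_F>t)\le32e^{-cm\alpha t^2},\qquad\mathbf Ee^{-t\operatorname{tr}T}\le e^{Ct^2/(m\alpha)},\qquad\mathbf Ee^{t\|T\|_F^2}\le e^{Ct/(m\alpha)}.\tag{10}$$

Here $t\ge0$, and $t\le cm\alpha$ in the last inequality. Outside the event $\mathcal B=\{\|T\|_F>1/2\}$, the series of the logarithm gives

$$\log\det(I+T)\ge\operatorname{tr}T-\|T\|_F^2.\tag{11}$$

*Step 3: proof of (i).* Choose $h_1$ so that $\mathbf P(\mathcal B)\le32m^{-4}$, and then $r_0$ so that $\alpha\le1/2$. By (7) and (11), we always have

$$\log\det(I+T)\ge\operatorname{tr}T-\|T\|_F^2-1_{\mathcal B}\,[\,|\operatorname{tr}T|+|\log(\alpha^4\mu^8)|\,].$$

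Since $|\operatorname{tr}T|\le4d^{-1/2}\le C\sqrt m$, the last term has mean at most $C/m$, by (8) and the Cauchy–Schwarz inequality.

Each entry of $G$ differs by a constant from $v^TMv$ or $v^TMv'$, where $v,v'$ are the columns of $F$ in some order and $M$ is a block of $\Pi-\operatorname{diag}(I,0)$. Both forms have variance at most $2\|M\|_F^2/m^2$. Moreover,

$$\|\Pi-\operatorname{diag}(I,0)\|_F^2=2mp,\qquad p\le\alpha+\nu y.$$

Therefore,

$$\mathbf E\|T\|_F^2\le\frac{C(\alpha+\nu y)}{m\nu^2(1+y^2)}\le\frac Cm+\frac C{m^2\alpha}+\frac{y^2}{1+y^2}\le\frac Cm+\log(1+y^2).$$

With (9), this gives $\mathbf E\log\theta\ge2\log(1-\alpha)-C/m$, which proves (i).

*Step 4: proof of (ii).* Here $m\alpha=\lambda/\alpha$, and $\alpha\le h_2^{-1/2}$ is as small as we wish. Apply the Cauchy–Schwarz inequality outside $\mathcal B$, using (9)–(11), and on $\mathcal B$, using (8) and (10). We get

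$$\mathbf E\theta^{-\lambda}\le(1-\alpha)^{-2\lambda}e^{C\lambda\alpha}+8[e^{-c/\alpha}(C/\alpha)^2]^\lambda.$$

For $h_2$ large enough, the last term is at most $\alpha$, and (ii) follows. □

**2.4. Random Rotation Operators.** Lemma 2.3 does not apply in the last few dimensions, which we treat separately. For $\Omega\in[-1,1]^{r\times r}$, put

$$W_\Omega=(4/5)I+\Omega/(10r),\qquad\text{so that}\quad\|W_\Omega-(4/5)I\|\le1/10.$$

**Lemma 2.4.** Let $(X,Y)$ be a regular pair of order $r$, and let $f(\Omega)=\det(X+YW_\Omega)$. Then

$$\max_\Omega f^2\ge(26r)^{-2r}V_1(X,Y).$$

Moreover, if $\Omega$ is uniform in the cube, then $\mathbf E\log f^2\ge\log V_1(X,Y)-Cr^2$.

**Proof.** Write $X+YW_\Omega=\hat X+\hat Y\Omega$. Since $X=\hat X-8r\hat Y$ and $Y=10r\hat Y$, we have $V_1(X,Y)\le(13r)^{2r}V_1(\hat X,\hat Y)$. By the Cauchy–Binet formula, $V_1(\hat X,\hat Y)$ is the sum of the squares of the maximal minors of $[\hat X,\hat Y]$, of which there are at most $4^r$. By the same formula, each of these minors is, up to sign, a coefficient of the polynomial $f$, since distinct minors of $\Omega$ have no monomial in common. Thus $f$ has a coefficient $\gamma$ with $\gamma^2\ge(26r)^{-2r}V_1(X,Y)$.

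The polynomial $f$ is affine in each entry of $\Omega$. Hence $\gamma$ is an average of $\pm f$ over the vertices of the cube, which proves the first claim. Next, if $\xi$ is uniform in $[-1,1]$, then

$$\mathbf E\log|\beta_0+\beta_1\xi|\ge\log\max(|\beta_0|,|\beta_1|)-1.$$

Applying this to each entry in turn gives $\mathbf E\log|f|\ge\log|\gamma|-r^2$. □

Let $r\le n$ be even, and let $O_m$ be independent and uniform in $SO(m)$, for $m=r+2,r+4,\ldots,n$. For a matrix $W$ of order $r$, define

$$J_r=W,\qquad J_m=O_m\operatorname{diag}(j,J_{m-2})O_m^T,\qquad J(W)=J_n.$$

Thus $J(W)$ equals $\operatorname{diag}(j,\ldots,j,W)$ in a random orthonormal basis which does not depend on $W$.

**Proposition 2.1.** (i) Let $r=\min(n,r_0)$, and let $\Omega$ be uniform and independent of the $O_m$. Then, for every real matrix $Q$,

$$\mathbf E\log|\det(I+QJ(W_\Omega))|\ge-C\log^2n.$$

(ii) Let $h_2\le r\le n$, $\tau=\sqrt{rn}+r\log n$, and $V_{1/n}(X,Y)=1$. With probability at least $1-\exp(-r\sqrt{rn})$, there exists $W$ such that

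$$\|W\|\le1,\qquad|\det(X+YJ(W))|\ge e^{-C\tau}.$$

**Proof.** Start from $(X_n,Y_n)=(X,Y)$, this pair being $(I,Q)$ in case (i). Perform the elimination of Section 2.3 with $O_n,O_{n-2},\ldots$ successively. This defines almost surely regular pairs $(X_m,Y_m)$, independent of $O_m$, and numbers $w_m,\theta_m$. We choose $\alpha_m$ as in the corresponding part of Lemma 2.3, with $\lambda=r/h_2$ in case (ii).

In both cases, $\delta_m$ lies in $[1/n,1]$ and increases when $m$ decreases. By (3) and the monotonicity of $V_\delta$,

$$\det(X+YJ(W))^2\ge V_{1/n}(X,Y)\,\frac{\det(X_r+Y_rW)^2}{V_1(X_r,Y_r)}\prod_m\theta_m.\tag{12}$$

(i) We have $V_{1/n}(I,Q)\ge1$. Take logarithms and expectations in (12), and use Lemmas 2.3(i) and 2.4.

(ii) By successive conditioning, $\mathbf E\prod_m\theta_m^{-\lambda}\le\exp(C\lambda\sqrt{rn})$. Markov's inequality gives

$$\mathbf P\Big[\prod_m\theta_m<e^{-(C+h_2)\sqrt{rn}}\Big]\le e^{-r\sqrt{rn}}.$$

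Conclude by (12) and the first claim of Lemma 2.4. □

## 3. Case of Prescribed Auxiliary Operators

In this section, the sequence $\{\Gamma^k,\epsilon^k\}$ may depend on $n,a,L,N$, and even on $u^*$, but not on $A$.

**Theorem 3.1.** Let $L\ge2a>0$. There exists a probability distribution on $\mathcal A(a,L)$ such that, for every $N$ and every sequence $\{\Gamma^k,\epsilon^k\}$ satisfying (A1), (A2) and not depending on $A$,

$$\mathbf E\log e_N\ge N(\log\rho-Cn^{-1}\log^2n).\tag{13}$$

In particular, $e_N\ge[\rho\exp(-Cn^{-1}\log^2n)]^N$ for some $A\in\mathcal A(a,L)$.

**Proof.** By scaling, assume that $L=1$, so that $a\le1/2$ and $a^2+\rho^2=1$. With $J=J(W_\Omega)$ as in Proposition 2.1(i), put

$$A=J(\rho I+aJ)^{-1}.$$

On a plane where $J$ acts as $j$, this is $aI+\rho j$, which has the required moduli. On the last block, write $W=W_\Omega$ and $u=\rho x+aWx$, with $\|x\|=1$. Then $Au=Wx$ and $0.7\le\langle Wx,x\rangle\le\|Wx\|\le0.9$. Therefore,

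$$\|u\|^2-\|Au\|^2=\rho^2(1-\|Wx\|^2)+2a\rho\langle Wx,x\rangle\ge0,$$

$$\langle Au,u\rangle-a\|u\|^2=\rho[(1-2a^2)\langle Wx,x\rangle-a\rho(1-\|Wx\|^2)]\ge\rho(0.35-0.255)>0.$$

Thus $A\in\mathcal A(a,1)$. For every matrix $P$, we have the identity

$$I-PA=\rho(I+QJ)(\rho I+aJ)^{-1},\qquad Q=(aI-P)/\rho.\tag{14}$$

Since $|\det(\rho I+aJ)|\le2^{r_0}$, Proposition 2.1(i) gives

$$\mathbf E\log|\det(I-P_kA)|\ge n\log\rho-C\log^2n.$$

Sum over $k$, and use Lemma 2.1 together with $\|M_N\|\ge|\det M_N|^{1/n}$. □

The distribution does not depend on the algorithm, so (13) extends to random sequences drawn independently of $A$. It gives a complexity of order $\kappa^2$ as soon as $n/\log^2n\ge\kappa^2$. We now show that a condition on the dimension is necessary. The idea of pairing two nearly opposite steps is taken from Ref. 5. Here no saddle-point structure is needed, and the auxiliary operators are strongly monotone.

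**Theorem 3.2.** Let $x=1/(9n)$ and $y=(x/2)^{1/2}$. Let $J^0,J^1,\ldots$ be conjugates of $\operatorname{diag}(j,\ldots,j)$ by independent uniform signed permutation matrices. In (1), take

$$\Gamma^{2k}=(xI+yJ^k)^{-1},\qquad\Gamma^{2k+1}=(xI-yJ^k)^{-1},\qquad\epsilon^k=1/L.$$

These operators are strongly monotone and decompose into blocks of order 2. For every $A\in\mathcal A(a,L)$ and every $u^0$,

$$\mathbf E\|u^{2N}-u^*\|^2\le[1-a/(9nL)]^N\|u^0-u^*\|^2.$$

**Proof.** Let $L=1$ and $J=J^k$. The first claim follows from $(xI\pm yJ)^{-1}=(xI\mp yJ)/(x^2+y^2)$. Two steps multiply the error by

$$M=I-2xA+BA,\qquad B=(xI-yJ)A(xI+yJ),$$

and $\|B\|\le x^2+y^2\le x$. The entries of $J$ above the diagonal are centered and uncorrelated, with variance $1/(n-1)$. Hence

$$\mathbf EB=x^2A-\frac{x}{2(n-1)}[A^T-(\operatorname{tr}A)I].$$

If $A_s$ is the symmetric part of $A$, then $\langle A^2u,u\rangle\le\|A_su\|^2\le\langle Au,u\rangle$. Also, $\operatorname{tr}A\le2(n-1)$. Therefore,

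$$\begin{aligned}\mathbf E\|Mu\|^2&\le\|u\|^2-4x\langle Au,u\rangle+2\langle(\mathbf EB)Au,u\rangle+9x^2\|Au\|^2\\&\le\|u\|^2-(2x-2x^2)\langle Au,u\rangle-[x/(n-1)-9x^2]\|Au\|^2\\&\le(1-ax)\|u\|^2.\end{aligned}$$

The result follows by independence. □

**Remark 3.1.** Summing over an orthonormal basis gives $\mathbf Ee_{2N}^2\le n[1-1/(9n\kappa)]^N$. Letting $N$ tend to infinity, we see that the term $Cn^{-1}\log^2n$ in (13) cannot be replaced by anything smaller than $1/(36n\kappa)-\kappa^{-2}$. A bound of this type and of order $\kappa^2$ thus requires $n\ge c\kappa$.

## 4. Case of Auxiliary Operators Fitted to the Problem

We now let the auxiliary operators depend on $\Psi$. Some restriction is needed, since $\Gamma^0=\Psi$ solves the problem in one step. We say that a set $\mathcal D$ of $n\times n$ matrices is a *family with $s$ parameters*, $s\ge1$, if

$$\mathcal D\subset\{D(t)/g(t):\ t\in R^s,\ g(t)\ne0\},$$

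where $g$ and the entries of $D$ are polynomials of degree at most $n^3$. No bound is placed on the parameters or on the coefficients.

A decomposition of $U$ into subspaces of dimensions $n_i$ gives block diagonal derivatives, with $s=\sum n_i^2$. The matrices having at most $l$ nonzero entries, in arbitrary positions, form a family with $3l$ parameters. Indeed, they can be written $\sum_{i\le l}t_i\,v(t_i')v(t_i'')^T$, where $v$ is a polynomial curve of degree $n-1$ passing through the coordinate vectors.

**Theorem 4.1.** Let $\mathcal D$ be a family with $s$ parameters, and put

$$\omega=(sn^{-2}\log^4n)^{1/5}.$$

There exists a skew-symmetric orthogonal matrix $J$ with the following property. Let $0\le a<L$ and

$$\Psi(u)=(aI+\rho LJ)(u-u^*).$$

Let $\{\Gamma^k,\epsilon^k\}$ be any sequence, possibly depending on $\Psi$, which satisfies (A1), (A2), and $D_k\in\mathcal D$ for all $k$. Then, for every $N\ge1$,

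$$e_N\ge(1-CN\omega)\rho^N.\tag{15}$$

**Proof.** By enlarging $C$, we may assume that $N\omega$ is below any fixed positive constant, since (15) is otherwise trivial. Then $n$ is large and $s\le n^2$. We use an even integer $r$ with $h_2\le r\le n/(4N)$, to be chosen in Step 2, and we take $J=J(\operatorname{diag}(j,\ldots,j))$.

*Step 1: one matrix and its neighbors.* For a matrix $Q$, put

$$H=I+QQ^T/n,\qquad[X,Y]=H^{-1/2}[I,Q],$$

$$Z(Q)=X+YJ,\qquad\Sigma(Q)=[X,Y]^T[X,Y].$$

Then $XX^T+YY^T/n=I$. Hence $\|\Sigma(Q)\|\le n$, and $\|X+YJ(W)\|\le1+\sqrt n\le n$ whenever $\|W\|\le1$.

Suppose that the event of Proposition 2.1(ii) holds for the pair associated with some $Q'$, and write $Z'=Z(Q')$. Then $Z'$ differs by a matrix of rank at most $r$ from a matrix $\tilde Z$ with $\|\tilde Z\|\le n$ and $|\det\tilde Z|\ge e^{-C\tau}$. Since $\sigma_i(Z')\ge\sigma_{i+r}(\tilde Z)$ and $n^{-r}\ge e^{-\tau}$, we have

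$$\prod_{i\le n-r}\sigma_i(Z')\ge e^{-C\tau}.\tag{16}$$

It follows that $\sigma_{n-2r}(Z')^r\ge e^{-C\tau}n^{-n}$. As $\tau\le2n\log n$, there is an absolute constant $C_1$ such that

$$\sigma_{n-2r}(Z')\ge\eta,\qquad\eta=n^{-C_1n/r}.$$

Now let $Q$ satisfy

$$\|\Sigma(Q)-\Sigma(Q')\|\le\eta^2/(2n),\tag{17}$$

and write $Z=Z(Q)$. Since $Z^TZ=[I,J^T]\Sigma(Q)[I,J^T]^T$, we have $\|Z^TZ-Z'^TZ'\|\le\eta^2/n$. Therefore,

$$\sigma_i(Z)^2\ge(1-1/n)\sigma_i(Z')^2,\qquad i\le n-2r.$$

By (16) and $\|Z'\|\le n$, the product of these $n-2r$ singular values of $Z$ is at least $e^{-C\tau}$. Replacing the remaining ones by 1, we obtain a matrix $\hat Z(Q)$ such that

$$\operatorname{rank}(\hat Z-Z)\le2r,\qquad\|\hat Z\|\le n,\qquad|\det\hat Z|\ge e^{-C\tau}.\tag{18}$$

*Step 2: the whole family.* Let $\mathcal Q$ be the set of matrices $\beta_0I+\beta_1D^{-1}$, with $\beta_0,\beta_1$ real and $D\in\mathcal D$ invertible. On $\mathcal Q$, the entries of

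$$\Sigma(Q)=[I,Q]^T(I+QQ^T/n)^{-1}[I,Q]$$

are ratios of polynomials of degree at most $n^C$ in $s+2$ variables, with a common positive denominator.

Compare each entry with every point of a regular grid of $[-n,n]$ of mesh at most $\eta^2/(4n^2)$. These comparisons are decided by the signs of at most $Cn^5\eta^{-2}$ polynomials, and two matrices with the same signs satisfy (17). By the bound on sign patterns, $\mathcal Q$ is thus divided into at most

$$\exp[C_2s(n/r)\log n]$$

classes, where $C_2$ is absolute. Pick one representative in each class; this choice does not involve $J$.

Put $\omega_0=(sn^{-2}\log n)^{1/5}$. Let $r$ be the smallest even integer not less than $C_3n\omega_0^2$, where $C_3\ge h_2$ and $C_3^{5/2}>C_2$. Since $n\omega_0^2\ge1$, we have

$$h_2\le r\le2C_3n\omega_0^2,$$

and $4rN\le n$ because $N\omega$ is small. Moreover, $r\sqrt{rn}>C_2s(n/r)\log n$. With positive probability, the event of Proposition 2.1(ii) therefore holds for all representatives at once. Fix such a $J$. It depends on none of $a,L,N$, and (18) holds for every $Q\in\mathcal Q$.

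*Step 3: products.* The set $\mathcal Q$ is invariant under scaling, so we may take $L=1$. The matrix $O_*=(\rho I+aJ)^{-1}$ is orthogonal, and $A=aI+\rho J=JO_*$. By (14),

$$I-P_kA=\rho H_k^{1/2}Z(Q_k)O_*,\qquad Q_k\in\mathcal Q,\quad H_k\succeq I.$$

Let $\hat M$ be the product, in the same order, of the matrices $H_k^{1/2}\hat Z(Q_k)O_*$. Then $\hat M-\rho^{-N}M_N$ has rank at most $2rN$. The two products thus agree on a subspace of dimension $n'=n-2rN\ge n/2$.

Consider their effect on $n'$-dimensional volumes. Neither $O_*$ nor $H_k^{1/2}$ decreases them. The matrix $\hat Z(Q_k)$ multiplies them by at least the product of its $n'$ smallest singular values, which is at least $e^{-C\tau}n^{-2rN}$ by (18). Hence

$$\|\rho^{-N}M_N\|^{n'}\ge(e^{-C\tau}n^{-2rN})^N.$$

Since $\omega_0\le\omega$, $\omega_0^2\log n\le\omega^2$, and $N\omega\le1$, we conclude that

$$\log\|\rho^{-N}M_N\|\ge-C[N(r/n)^{1/2}+N^2(r/n)\log n]\ge-CN\omega.$$

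With Lemma 2.1, this proves (15). □

**Corollary 4.1.** Fix $0<a<L$ and $N$. For each even $n$, let $\mathcal D_n$ be a family containing $I$, with $o(n^2/\log^4n)$ parameters. Then

$$\lim_{n\to\infty}\ \sup_{A\in\mathcal A(a,L)}\ \inf_{\{\Gamma^k,\epsilon^k\}}e_N=(1-a^2/L^2)^{N/2},$$

where the infimum is over the sequences satisfying (A1), (A2), and $D_k\in\mathcal D_n$.

**Proof.** The matrix $aI+\rho LJ$ belongs to $\mathcal A(a,L)$, so (15) gives the lower bound. The choice $\Gamma^k=I$, $\epsilon^k=a/L^2$ gives the upper bound. □

**Remark 4.1.** With $n^2$ parameters, the infimum is zero. The condition on the number of parameters is therefore sharp up to the logarithmic factor. For a decomposition into $l$ subproblems of equal size, (15) gives $e_N\ge\rho^N/2$ as soon as $l\ge CN^5\log^4n$.

**Remark 4.2.** For $u^*=0$, the problem of Theorem 4.1 is that of finding the Nash equilibrium of a game in which player $i$ minimizes

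$$(a/2)u_i^2+\rho L\,u_i\sum_lJ_{il}u_l$$

over the scalar $u_i$. Taking for $\mathcal D$ the diagonal matrices allows individual steps of either sign, varying in time and tuned to the game. For fixed $\kappa\ge2$ and $n$ large enough, such steps still need at least $c\kappa^2$ iterations to halve the worst-case error. The two-player acceleration of Ref. 5 thus does not extend to arbitrarily many players.

**Remark 4.3.** The value $a=0$ is allowed in Theorem 4.1 and gives $e_N\ge1-CN\omega$. This is a version of Chaplais' example in which no sequence from the family makes appreciable worst-case progress while $N\omega$ is small.

## 5. Conclusions

Under (A1) and (A2), and in large dimension, the step $a/L^2$ with the identity as auxiliary operator is essentially optimal in the worst case. This holds among all prescribed auxiliary operators when $L\ge2a$. Over a fixed horizon, it also holds among operators fitted to the problem in a family with $o(n^2/\log^4n)$ parameters. To do better over such a horizon within form (1), one must either fit nearly as many parameters as a dense matrix contains or give up these assumptions, for instance by using past iterates.

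Two quantitative questions remain open. For prescribed operators on affine problems, the dimension at which the order $\kappa^2$ sets in has only been located between $c\kappa$ and $C\kappa^2\log^2\kappa$. For fitted operators, we do not know the longest horizon over which a bound like (15) holds.
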